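# How Many Directional Derivatives Reveal a Training Batch? Statistical and Computational Thresholds for Inverting Projected Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated client can replace its $d$-dimensional gradient by $m\ll d$ random directional derivatives, and the nullspace of this encoding has been proposed as a defense against gradient inversion. We determine how much protection it gives for wide, randomly initialized ReLU networks of any fixed depth. The answer does not depend on $d$. For a well-conditioned batch of $B$ inputs in $\mathbb R^p$, reconstruction is possible from $\tilde O(Bp)$ scalars, and this order is necessary at finite precision. We give a polynomial-time attack by an honest-but-curious server that uses $\tilde O(Bp+B^{5/2})$ scalars, which is optimal up to logarithms for $B\le p^{2/3}$. We also show that the exponent $5/2$ cannot be lowered by low-degree polynomial estimators, for Gaussian directions and slightly noisy scalars. This is evidence that projections give computational privacy to large batches, in the window $Bp\ll m\ll B^{5/2}$. The lower bound rests on a new estimate for the cumulants of a random orthonormal frame.

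## I. Introduction

In federated learning, $N$ clients minimize $f(x)=\frac1N\sum_i f_i(x)$ over $x\in\mathbb R^d$ by sending gradient information to a server. Full gradients are expensive to transmit, and gradient inversion attacks can recover training inputs from them [2], [3]. The `FedMPDD` algorithm of Rostami and Kia [1] addresses both problems by sending only $m$ inner products of the gradient with random vectors. Its privacy analysis shows that fewer than $d$ scalars do not determine the gradient, and it states an error bound of order $d/m$ for one gradient-matching attack. This suggests that larger models are safer. It leaves open the question that matters to a client: how many scalars can be released before *some* attack, or some *efficient* attack, recovers the data?

Existing reconstruction theory does not answer this question. Wang, Lee and Lei [4] recover a batch from a full gradient using Hermite moments and tensor decomposition, and [5] evaluates defenses within that framework. Other guarantees concern the full vector of trained parameters [6], [7]. Song et al. [8] attack sketched gradients, under regularity assumptions on the attacker's nonconvex objective. In the related problem of compressive clustering, the guarantees of [9] use about $B^2p$ measurements and those of [10] are linear in $B$. Neither provides a decoder with running time polynomial in the input dimension.

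This paper locates both the statistical and the computational threshold. A projection destroys almost all of a gradient, but it approximately preserves the inner product with any fixed vector. From the public weights, the server can construct vectors whose inner products with the gradient are the second and third moments of the batch. Inversion then becomes the decomposition of a noisy tensor whose rank equals its dimension.

The main contributions are the following.

- **Statistical threshold.** About $Bp$ scalars are necessary and sufficient, however large the model is (Theorem 1).
- **Polynomial-time attack.** One message of $\tilde O(Bp+B^{5/2})$ scalars reveals every input in the batch (Theorem 2). To our knowledge, this is the first polynomial-time guarantee for recovering a batch from a projected gradient with a number of scalars independent of $d$.
- **Matching computational barrier.** Below $B^{5/2}$ scalars, up to a factor polynomial in the degree, polynomial estimators do essentially no better than ignoring the message (Theorem 3).

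The attack borrows moment extraction from [4], whitening and power iteration from [11], the contraction of two tensor copies from [12], and Gaussian rounding from [13], [14]. The lower bound uses the cumulant inequality of Schramm and Wein [15], with a conditioning step as in [18]. Earlier low-degree bounds for tensors treat one spike [16] or independent components [17]. Here the components must be dependent, and revealing all but one of them determines the last. We bound their cumulants by integration by parts on the orthogonal group. This adapts a recursion from Gaussian analysis [19] and the diagrammatic form of the group Laplacian [20].

Section II sets up the problem and gives the statistical threshold. Section III presents the efficient attack and the computational barrier. Section IV concludes, and the Appendix contains the proofs.

*Notation.* We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a third-order tensor, $\|\mathcal T\|_{\rm inj}$ is the maximum of $\mathcal T(a,b,c)$ over unit vectors. Constants $c,C>0$ may change between lines and depend only on the network depth. We set $\ell=\lceil\log_2(4p)\rceil$.

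## II. Inversion of Projected Directional Derivatives

Let $F(v;x)$ be a scalar model with input $v\in\mathbb R^p$. A client holding $v_1,\dots,v_B$ computes a gradient and uploads $m$ scalars,
$$g=\sum_{b=1}^B r_b\nabla_xF(v_b;x),\qquad s_j=u_j^\top g+\nu\zeta_j\quad(j=1,\dots,m).\tag{1}$$
The residual $r_b$ is the derivative of the loss with respect to the output at example $b$. The directions $u_j$ are independent Rademacher or standard Gaussian vectors, and the $\zeta_j$ are independent standard Gaussians. The `FedMPDD` message is the Rademacher case with $\nu=0$.

**Definition 1 (Threat model).** The server follows the protocol. It knows the model, $x$, $B$, and the pairs $(u_j,s_j)$, but not the labels or residuals. An *$\varepsilon$-inversion*, for $\varepsilon\le 1/2$, is a list of $B$ vectors which, after reordering, satisfies $\|\hat v_b-v_b\|\le\varepsilon$ for every $b$.

**Assumption 1 (Well-conditioned batch).** The matrix $V=[v_1\cdots v_B]$ has unit columns and $B\le p$. Its $B$ singular values and all the $|r_b|$ lie in $[1/\kappa,\kappa]$, for a known $\kappa\ge1$.

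**Assumption 2 (Network).** The model has $L$ hidden layers of width $h$:
$$y_0=\tfrac1{\sqrt2}(v,1),\qquad y_l=\sqrt{2/h}\,\mathrm{ReLU}(W_ly_{l-1}),\qquad F=W_{L+1}y_L .$$
All weights are trainable. They are i.i.d. standard Gaussians, independent of the inputs. The noise level satisfies $\nu\le\kappa\sqrt B$.

The attacks use the model only through the following object, so they apply to any architecture and weights for which it is available.

**Definition 2 (Probe).** A *$(\Lambda,\Gamma,\eta)$-probe*, with $\Lambda\Gamma\ge1$, consists of a vector $g_0$ and linear maps $P_k:\mathbb R^d\to(\mathbb R^p)^{\otimes k}$, $k=2,3$. They are independent of the directions and noise used in the attack, and satisfy
$$\|P_k\|\le\Lambda,\qquad \|g-g_0\|+\nu\le\Gamma,\qquad \Big\|P_kg-\sum_br_bv_b^{\otimes k}\Big\|_F\le\eta .$$

**Lemma 1 (Deep ReLU networks have probes).** *Let Assumptions 1 and 2 hold, with $\eta\le1/2$ and $h\ge(\kappa p/\eta)^C$. From the weights and a constant number of the scalars, the server can compute in polynomial time, with probability at least $0.97$, a $(C,C\kappa^2\sqrt B,\eta)$-probe.*

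From a group $\mathcal J$ of $m'$ scalars, the server forms
$$\hat g=g_0+\frac1{m'}\sum_{j\in\mathcal J}(s_j-u_j^\top g_0)\,u_j.\tag{2}$$
The norm of $\hat g-g$ grows with $d$. The part of this error that passes through a bounded linear map does not.

**Lemma 2 (Dimension-free projection noise).** *Let $\mathcal A:\mathbb R^d\to\mathbb R^n$ be linear, let $\mathsf N$ be a seminorm on $\mathbb R^n$, and let $\xi\sim\mathcal N(0,I_n)$. For $1\le q\le m'$,*
$$\big\|\mathsf N(\mathcal A(\hat g-g))\big\|_{L^q}\le C\sqrt{q/m'}\;\Gamma\,\|\mathcal A\|\;\mathbb E\,\mathsf N(\xi).$$

In Theorems 1 and 2, $\Delta=(\kappa\ell)^{C}/\varepsilon$ for a sufficiently large $C$.

**Theorem 1 (Statistical threshold).**

*(a) Let Assumption 1 hold, and suppose the server has a probe with $\eta\le1/\Delta$. If $m\ge(\Delta\Lambda\Gamma)^2p$, exhaustive search gives an $\varepsilon$-inversion with probability at least $0.95$. Under Assumption 2, $m\ge(\kappa\ell)^C\varepsilon^{-2}Bp$ therefore suffices with probability $0.9$, at every width $h\ge(\kappa p/\varepsilon)^C$.*

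*(b) Let $p\ge C$, let $V$ be a uniformly random orthonormal frame, and let each scalar have 32 bits. If $m\le cBp$, every attack outputs a $\frac12$-inversion with probability at most $e^{-cBp}$.*

## III. Inversion in Polynomial Time

The second moment reveals the span of the batch, which leaves a $B\times B\times B$ tensor to decompose. At $m\approx B^{5/2}$, the noise in a matrix unfolding of this tensor has norm about $B^{1/4}$, while the signal has norm about one. Perturbation bounds for a single unfolding are therefore of no use. We contract independent copies of the tensor instead.

For $B\times B$ matrices, let $[\![A_1,A_2,A_3]\!]=\sum_bA_1e_b\otimes A_2e_b\otimes A_3e_b$. For tensors $\mathcal S,\mathcal S'$ with slices $S_i=(\mathcal S_{ijk})_{jk}$ and $S_i'$, define
$$\mathcal D_{\mathcal S,\mathcal S'}(G)=\sum_iS_i\,G\,S_i'^\top.\tag{3}$$
If both tensors equal $[\![O,O,O]\!]$ for an orthogonal $O$, then (3) extracts the diagonal of $G$ in the unknown basis $O$. We show that this operation tolerates the noise. Repeating it turns a random matrix into one that is nearly diagonal in that basis.

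> **Algorithm 1: Inversion by repeated contraction**
>
> Split the scalars into $2\ell+4$ equal groups. Each use of (2) takes a new group.
>
> 1. **Span.** Let $\hat M$ be the symmetric part of $P_2\hat g$. Let $Q\in\mathbb R^{p\times B}$ hold its eigenvectors for the $B$ eigenvalues of largest modulus. Set $H=(Q^\top\hat MQ)^{-1}$. A *raw copy* is $P_3\hat g$ with $Q^\top$ applied to all three modes.
> 2. **Whiten.** Take raw copies $\mathcal S,\mathcal S'$ and apply $H$ to the first mode of $\mathcal S'$. Let $\Sigma$ be the symmetric part of $\mathcal D_{\mathcal S,\mathcal S'}(H)$. A *white copy* is a raw copy with $\Sigma^{1/2}H$, $\Sigma^{-1/2}$, $\Sigma^{-1/2}$ applied to its three modes.
> 3. **Contract.** Form $\mathcal D_1,\dots,\mathcal D_\ell$ from $\ell$ pairs of white copies. For each of $e^{C\ell}$ independent standard Gaussian matrices $G$, record both signs of a top left singular vector of $\mathcal D_\ell\cdots\mathcal D_1(G)$.
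> 4. **Refine.** Take a white copy $\mathcal S$ and keep the recorded $w$ with $\mathcal S(w,w,w)\ge0.9$. Apply $w\leftarrow\mathcal S(\cdot,w,w)/\|\mathcal S(\cdot,w,w)\|$ to each, $\lceil C\log\Delta\rceil$ times. Keep a maximal subset with pairwise distances above $1/2$.
> 5. **Output** the vectors $Q\Sigma^{1/2}w$.

**Theorem 2 (Polynomial-time inversion).** *Let Assumption 1 hold, and suppose the server has a probe with $\eta\le1/\Delta$. If $m\ge(\Delta\Lambda\Gamma)^2(p+B^{3/2})$, Algorithm 1 returns an $\varepsilon$-inversion with probability at least $0.95$, in time polynomial in $d$, $p$ and $m$. Under Assumption 2,*
$$m\ge(\kappa\ell)^C\varepsilon^{-2}\big(Bp+B^{5/2}\big)\tag{4}$$
*therefore suffices with probability $0.9$, at every width $h\ge(\kappa p/\varepsilon)^C$.*

**Remark 1 (Role of the nullspace).** As the width grows, (4) stays fixed and $m/d\to0$. The server then learns a vanishing fraction of the linear measurements needed to determine an arbitrary gradient, yet it recovers every input. The relevant comparison is between $m$ and $Bp$. In the training configurations of [1], $m$ is at most about $Bp$.

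**Remark 2 (Later rounds).** The attack is not confined to initialization. Suppose training has moved the weights by at most $\rho\sqrt h$, with $\rho\le1$, possibly depending on the batch. With high probability all layers still have norm at most $4\sqrt h$. Hence $y_L$ has moved by at most $C\rho$, and $\|\nabla_xF\|\le C$. The maps in Lemma 1 read only the block $y_L$ of $\nabla_xF$. With $g_0=0$ they therefore form a $(C,C\kappa B,\eta+C\kappa B\rho)$-probe. For $\rho\le c/(\kappa B\Delta)$, Theorem 2 applies with one extra factor $B$ in (4).

### A. Computational Privacy of Projected Gradients

Theorems 1 and 2 differ when $B\gg p^{2/3}$. We show that the difference cannot be removed by low-degree polynomials, a standard model for efficient estimation [15].

Let $B=2n\le p$, and view $\mathbb R^n$ as the first $n$ coordinates of $\mathbb R^p$. Let $O$ be Haar distributed among the orthogonal maps of $\mathbb R^n$ that fix the all-ones vector $\mathbf 1$. Take
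$$(v_b,r_b)=(Oe_b,\,1)\ \text{ for }b\le n,\qquad (v_b,r_b)=(e_b,\,-1)\ \text{ for }n<b\le B.\tag{5}$$
This is an orthonormal batch with balanced labels under the linear loss. Put
$$z_b=e_b-\tfrac1n\mathbf 1,\qquad\mathcal T_l=\mathcal T_l(O)=\sum_{b\le n}(Oz_b)^{\otimes l}.$$
Then $\mathbb E\mathcal T_3=0$ and $\|\mathcal T_3\|_F^2=(n-1)(n-2)/n$.

We ask the attacker only to estimate $\mathcal T_3$, which does not depend on the order of the batch. For small $\varepsilon$, an $\varepsilon$-inversion determines it with relative squared error $O(\varepsilon^2)$. Indeed, if two frames are columnwise within $2\varepsilon$, then $\sum_{b,b'}\langle Oe_b,O'e_{b'}\rangle^3\ge n(1-O(\varepsilon^2))$.

A *degree-$D$ attack* is an estimator whose entries are polynomials of degree at most $D$ in $u_1,\dots,u_m$. Its coefficients may depend arbitrarily on the weights and on $s$. This includes all degree-$D$ polynomials of the gradient decoded by `FedMPDD`.

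**Theorem 3 (Computational barrier).** *Take the network of Assumption 2 and the batch (5). Let $s_j=u_j^\top g/\|g\|+\tau\zeta_j$, with Gaussian directions and $0<\tau\le1$. If $D\ge1$ and*
$$1\le m\le\big(\tau/(2D)\big)^{C}B^{5/2},$$
*then*
$$\liminf_{h\to\infty}\ \inf_{\hat{\mathcal T}\text{ of degree }D}\ \mathbb E\|\hat{\mathcal T}-\mathcal T_3\|_F^2\ \ge\ \big(1-CB^{-1/2}\big)\|\mathcal T_3\|_F^2 .$$

The main step is the following estimate, where $\operatorname{cum}$ denotes the joint cumulant tensor.

**Lemma 3 (Cumulants of a random frame).** *Let $q\ge2$, $n\ge192q$, $l_1,\dots,l_q\ge3$ and $E=\sum_il_i$. Then*
$$\|\operatorname{cum}(\mathcal T_{l_1},\dots,\mathcal T_{l_q})\|_F\le(Cq)^{Cq}\,(1-1/n)^{E/2}\,n^{1-3q/4}.$$

**Remark 3 (The bounds concern the same instance).** In Theorem 3, $\|g\|^2$ converges to a known constant multiple of $B$. After rescaling $s$, Theorems 1(a) and 2 apply with constant $\kappa$. Take $p=B$ and fix $\tau$ and $\varepsilon$. Exhaustive search then succeeds with $\tilde O(B^2)$ scalars, and Algorithm 1 with $\tilde O(B^{5/2})$. For fixed $a>0$ and large $B$, all attacks of degree up to $B^{ca}$ fail with $B^{5/2-a}$ scalars.

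## IV. Conclusion

For wide ReLU networks, the protection given by projected gradients is governed by the size of the data, and the size of the model plays no role. A batch is exposed at about $Bp$ scalars, and efficiently so at about $Bp+B^{5/2}$. Between these thresholds there are batches that the message determines but that low-degree attacks cannot estimate.

Theorem 3 concerns a restricted class of attacks, in the wide limit, with Gaussian directions and some noise. It is not a cryptographic guarantee. The upper bounds concern one message, polynomially large width, and $B\le p$. Pooling messages across changing models and batches, and treating $B>p$, remain open.

## References

[1] M. Rostami and S. S. Kia, "FedMPDD: Communication-efficient federated learning with privacy preservation attributes via projected directional derivative," arXiv:2512.20814, 2025.

[2] L. Zhu, Z. Liu, and S. Han, "Deep leakage from gradients," NeurIPS, 2019.

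[3] J. Geiping, H. Bauermeister, H. Dröge, and M. Moeller, "Inverting gradients: How easy is it to break privacy in federated learning?," NeurIPS, 2020.

[4] Z. Wang, J. D. Lee, and Q. Lei, "Reconstructing training data from model gradient, provably," arXiv:2212.03714, 2022.

[5] S. Liu et al., "Data reconstruction attacks and defenses: A systematic evaluation," arXiv:2402.09478, 2024.

[6] L. Iurada et al., "A law of data reconstruction for random features (and beyond)," arXiv:2509.22214, 2025.

[7] E. Tansley, R. Makhlouf, E. Massart, and C. Cartis, "Efficient techniques for data reconstruction, with finite-width recovery guarantees," arXiv:2605.06519, 2026.

[8] Z. Song, Y. Wang, Z. Yu, and L. Zhang, "Sketching for first order method: Efficient algorithm for low-bandwidth channel and vulnerability," ICML, 2023.

[9] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin, "Statistical learning guarantees for compressive clustering and compressive mixture modeling," *Math. Stat. Learn.*, 2021.

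[10] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," *Found. Comput. Math.*, 2023.

[11] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *JMLR*, 2014.

[12] S. B. Hopkins, J. Shi, and D. Steurer, "Tensor principal component analysis via sum-of-squares proofs," COLT, 2015.

[13] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," FOCS, 2016.

[14] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," COLT, 2017.

[15] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[16] D. Kunisky, C. Moore, and A. S. Wein, "Tensor cumulants for statistical inference on invariant distributions," FOCS, 2024.

[17] A. S. Wein, "Average-case complexity of tensor decomposition for low-degree polynomials," STOC, 2023.

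[18] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering," preprint, 2025.

[19] I. Nourdin and G. Peccati, "Cumulants on the Wiener space," *J. Funct. Anal.*, 2010.

[20] T. Lévy, "Schur–Weyl duality and the heat kernel measure on the unitary group," *Adv. Math.*, 2008.

[21] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang, "On exact computation with an infinitely wide neural net," NeurIPS, 2019.

[22] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Math. J.*, 1942.

## Appendix

### A. Known Results Used

**(K1) Tangent kernel** [21, Theorem 3.1]. For the network of Assumption 2 there is a continuous, nonconstant $K:[-1,1]\to\mathbb R$, depending only on $L$, with the following property. For unit $v,v'$, for $a,a'\in(0,1/2]$ and for $h\ge a^{-C}\log(1/a')$,
$$|\langle\nabla_xF(v),\nabla_xF(v')\rangle-K(\langle v,v'\rangle)|\le a$$
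with probability at least $1-a'$. Since $K$ is positive definite on spheres of every dimension, Schoenberg's theorem [22] gives $K(t)=\sum_l\alpha_lt^l$ with summable $\alpha_l\ge0$. In particular, $K(0)<K(1)$.

**(K2) Cumulant inequality** [15, Theorem 2.2, applied entrywise]. Let $(T,X)$ have finite moments, and let $Y=X+a\Xi$ with $\Xi$ an independent standard Gaussian. Every polynomial $\hat T$ of degree at most $D$ satisfies
$$\mathbb E\|\hat T(Y)-T\|_F^2\ge\mathbb E\|T\|_F^2-\sum_{k=0}^D\frac{\|\operatorname{cum}(T,X^{[k]})\|_F^2}{k!\,a^{2k}},$$
where $X^{[k]}$ stands for $k$ copies of $X$.

**(K3) Standard estimates.** A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. A standard Gaussian tensor in $(\mathbb R^a)^{\otimes3}$ has expected injective norm at most $C\sqrt a$. Seminorms of Gaussian vectors satisfy $\|\mathsf N(\xi)\|_{L^q}\le C\sqrt q\,\mathbb E\mathsf N(\xi)$. Finally, $\|A\circ A'\|_\bullet\le\|A\|\|A'\|_\bullet$, where $\bullet$ denotes either the operator or the Frobenius norm.

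### B. Details and Proofs for the Attacks

**Proof of Lemma 1.** Let $\mathrm{He}_k(w)$ be the $k$th Hermite tensor of a standard Gaussian $w\in\mathbb R^{p+1}$. Its second-moment operator has norm at most $k!$. Since $\|y_0\|=1$,
$$\mathbb E[\mathrm{ReLU}(w^\top y_0)\,\mathrm{He}_k(w)]=c_k\,y_0^{\otimes k},\qquad c_2=-c_4=(2\pi)^{-1/2}.$$
Let $\psi_2$ be the block of $\mathrm{He}_2$ with both indices at most $p$. Let $\psi_3$ be the block of $\mathrm{He}_4$ with three indices at most $p$ and the last equal to $p+1$. Rescale them by absolute constants so that $\sqrt2\,\mathbb E[\mathrm{ReLU}(w^\top y_0)\psi_k(w)]=v^{\otimes k}$.

Fix $k\in\{2,3\}$. Let $\Psi_1\in\mathbb R^{h\times p^k}$ have rows $\psi_k(w_i)/\sqrt h$, where the $w_i$ are the rows of $W_1$. Set $\Psi_l=\sqrt{2/h}\,W_l\Psi_{l-1}$ for $2\le l\le L$.

The matrix $\Psi_1^\top\Psi_1$ has mean of norm at most $C$ and total variance at most $Cp^6/h$. The restriction of $W_l$ to the range of $\Psi_{l-1}$ is a Gaussian matrix with at most $p^3$ columns, and $W_ly_{l-1}$ is conditionally a Gaussian vector. Thus, with probability at least $0.995$, all $\|\Psi_l\|$ and $\|y_l(v_b)\|$ are at most $C$.

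The vector $\Psi_1^\top y_1$ has mean $v^{\otimes k}$ and total variance at most $Cp^3/h$. Also $\mathbb E[w\,\mathrm{ReLU}(w^\top y)]=y/2$. Hence, given the earlier layers, $\Psi_l^\top y_l$ has mean $\Psi_{l-1}^\top y_{l-1}$ and total variance at most $12\|\Psi_{l-1}\|_F^2\|y_{l-1}\|^2/h$. Chebyshev's inequality and a union bound give
$$\|\Psi_L^\top y_L(v_b)-v_b^{\otimes k}\|_F\le\eta/(\kappa B)\quad\text{for all }b,k,$$
outside a further event of probability $0.005$. The last-layer block of $\nabla_xF$ is $y_L$. Let $P_k$ apply $\Psi_L^\top$ to that block.

It remains to construct $g_0$. Put $g_{\rm ref}=\sum_{b\le B}\nabla_xF(e_b)$, and let $\bar r$ be the mean residual. Then $g-\bar rg_{\rm ref}$ is a combination of gradients at $2B$ unit inputs, with a coefficient vector $\varrho$ that sums to zero and has entries bounded by $\kappa$.

The Gram matrix $G$ of these inputs has unit diagonal and $\|G\|\le\kappa^2+1$. The Schur product theorem gives $\|G^{\circ l}\|\le\|G\|$ for $l\ge1$. The constant term of $K$ cancels, so (K1) with $a=1/(2B)$ gives, with probability $0.99$,
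$$\|g-\bar rg_{\rm ref}\|^2\le\sum_{l\ge1}\alpha_l\,\varrho^\top G^{\circ l}\varrho+2\kappa^2B\le C\kappa^4B .$$
Write $g=c^*g_{\rm ref}+g^\perp$ with $g^\perp\perp g_{\rm ref}$, so that $\|g^\perp\|\le C\kappa^2\sqrt B$. If $g_{\rm ref}=0$, take $g_0=0$. Otherwise let $\hat c$ be the least-squares coefficient of $s_j$ on $u_j^\top g_{\rm ref}$ over $m_0$ scalars. Then
$$\hat c-c^*=\frac{\sum_j(u_j^\top g^\perp+\nu\zeta_j)(u_j^\top g_{\rm ref})}{\sum_j(u_j^\top g_{\rm ref})^2}.$$
The numerator is centered, with variance at most $3m_0(\|g^\perp\|+\nu)^2\|g_{\rm ref}\|^2$. The denominator exceeds $m_0\|g_{\rm ref}\|^2/2$ with probability at least $1-8/m_0$. So $|\hat c-c^*|\|g_{\rm ref}\|\le\|g^\perp\|+\nu$ with probability at least $1-20/m_0$. Take $m_0=2000$ and $g_0=\hat cg_{\rm ref}$. ∎

**Proof of Lemma 2.** We have
$$m'(\hat g-g)=\sum_j(u_ju_j^\top-I)(g-g_0)+\nu\sum_j\zeta_ju_j .$$
We decouple by repeated use of Jensen's inequality. Let $u'$ be an independent copy of $u$.

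For Rademacher $u$, we have $uu^\top-I=4\,\mathbb E_J[u_Ju_{J^c}^\top]$, where $J$ is a uniform subset of the coordinates and $u_J$ is zero outside $J$. For fixed $J$, the matrix $u_Ju_{J^c}^\top$ has the law of $\mathbb E[uu'^\top\mid u_J,u'_{J^c}]$. Moreover, a Rademacher vector is $\sqrt{\pi/2}$ times the conditional mean of a Gaussian vector given its signs.

For Gaussian $u$, the matrix $uu^\top-I$ is a conditional mean of $uu^\top-u'u'^\top=\xi\xi'^\top+\xi'\xi^\top$. Here $\xi,\xi'=(u\pm u')/\sqrt2$ are independent standard Gaussians.

In both cases it suffices, up to a constant factor, to bound the $L^q$ norm of $\mathsf N(\mathcal A\sum_jt_j\xi_j)$. The $\xi_j$ are standard Gaussian vectors, and the $t_j$ are independent centered Gaussian scalars of variance at most $\Gamma^2$. The sum has the law of $\|t\|\xi_1$, and the $L^q$ norm of $\|t\|$ is at most $C\Gamma\sqrt{m'}$. Finally, adding an independent centered Gaussian to $\mathcal A\xi_1$ raises its covariance to $\|\mathcal A\|^2I$. Jensen's inequality and (K3) finish the proof. ∎

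*Conventions.* In the rest of this subsection, $\lesssim$ and $\mathrm O(\cdot)$ hide fixed powers of $\kappa\ell$ that do not depend on the exponent in $\Delta$. Matrix errors are in operator norm. Put
$$\delta=1/\Delta,\quad \sigma=\Lambda\Gamma/\sqrt{m'},\quad R=\operatorname{diag}(r_b),\quad M=VRV^\top,\quad\mathcal T=\sum_br_bv_b^{\otimes3}.$$
We use Lemma 2 with $q=C\ell$ and Markov's inequality, so each bound fails with probability at most $(4p)^{-20}$. There are at most $C(B+1)\ell^2$ such uses, and we take a union bound over them.

**Proof of Theorem 1.** (a) Use a single group. By Lemma 2 and (K3),
$$\|P_2\hat g-M\|+\|P_3\hat g-\mathcal T\|_{\rm inj}\lesssim\sigma\sqrt p+\eta\lesssim\delta .$$
Choose $(V',r')$ satisfying Assumption 1 whose moments $M',\mathcal T'$ minimize the left side. Then $\|M-M'\|+\|\mathcal T-\mathcal T'\|_{\rm inj}\lesssim\delta$.

Fix $b$, and take $w$ with $V^\top w=e_b$ and $\|w\|\le\kappa$. Then $\mathcal T(w,\cdot,\cdot)=r_bv_bv_b^\top$, while $\mathcal T'(w,\cdot,\cdot)=V'R_wV'^\top$ for a diagonal matrix $R_w$. So $R_w$ is within $\mathrm O(\delta)$ of rank one, and all its entries but one, say the $b'$th, are $\mathrm O(\delta)$. Hence $v'_{b'}=\varsigma v_b+\mathrm O(\delta)$ for a sign $\varsigma$.

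Take $w'$ with $V'^\top w'=e_{b'}$ and $\|w'\|\le\kappa$. Comparing $M$ and $M'$ at $(w,w')$ gives $r'_{b'}=r_b+\mathrm O(\delta)$. Comparing $\mathcal T$ and $\mathcal T'$ at $(w,w,w')$ gives $r'_{b'}=\varsigma r_b+\mathrm O(\delta)$. Thus $\varsigma=1$. Distinct inputs are at least $1/\kappa$ apart, so $b\mapsto b'$ is a bijection. The statement for networks follows from Lemma 1.

(b) Fix the weights, the directions and the attacker's coins. At most $2^{32m}$ outputs are then possible. Fix one of them. For $b\le\lceil B/2\rceil$, given the earlier columns, $v_b$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. It lies within $1/2$ of one of the $B$ output vectors with probability at most $Be^{-c_0p}$, for an absolute $c_0>0$. The success probability is therefore at most $2^{32m}(Be^{-c_0p})^{B/2}$. ∎

For the next lemma, a *noisy copy* of $[\![A_1,A_2,A_3]\!]$ is a tensor
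$$[\![A_1,A_2,A_3]\!]+\mathcal E+\mathcal A(\hat g-g)$$
with deterministic $A_i,\mathcal E,\mathcal A$ satisfying $\|A_i\|\lesssim1$, $\|\mathcal E\|_F\lesssim\delta$ and $\|\mathcal A\|\lesssim\Lambda$.

**Lemma 4 (Stability of the contraction).** *Suppose $\sigma^2B^{3/2}\lesssim\delta^2$. Let $\mathcal S,\mathcal S'$ be noisy copies of $[\![A_1,A_2,A_3]\!]$ and $[\![A_1',A_2',A_3']\!]$ from disjoint groups. For each fixed $G$, with the failure probability above and in both norms,*
$$\Big\|\mathcal D_{\mathcal S,\mathcal S'}(G)-A_2\big[(A_1^\top A_1')\circ(A_3^\top GA_3')\big]A_2'^\top\Big\|_\bullet\lesssim\delta\|G\|_\bullet .$$

*Proof.* The subtracted matrix is (3) evaluated on the two signal tensors. Write $\mathbf S=[S_1\cdots S_B]\in\mathbb R^{B\times B^2}$, so that (3) equals $\mathbf S(I\otimes G)\mathbf S'^\top$.

If all unfoldings of a tensor have norm at most $a$, then $\|\mathbf S(I\otimes G)\|_\bullet\le a\|G\|_\bullet$. For the Frobenius norm this follows from $\|\sum_iS_i^\top S_i\|\le a^2$. The unfoldings of $[\![A_1,A_2,A_3]\!]$ have norm at most $\prod_i\|A_i\|$, and those of $\mathcal E$ have norm $\lesssim\delta$. So the deterministic error terms are $\lesssim\delta\|G\|_\bullet$.

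For a standard Gaussian $\mathbf W\in\mathbb R^{B\times B^2}$ and a fixed $Z$ of the same shape, (K3) and a second-moment computation give
$$\mathbb E\|Z\mathbf W^\top\|_\bullet\le2\sqrt B\|Z\|_\bullet,\qquad\mathbb E\|\mathbf W(I\otimes G)\|_\bullet\le2B\|G\|_\bullet .$$
By Lemma 2, the terms with one noise factor are $\lesssim\sigma\sqrt B\|G\|_\bullet$. For the term with two noise factors, apply Lemma 2 to each group in turn. This is valid because the Gaussian expectation in one factor is a seminorm in the other. The resulting bound is $\lesssim\sigma^2B^{3/2}\|G\|_\bullet$. ∎

**Proof of Theorem 2.** The hypothesis gives $\sigma^2(p+B^{3/2})\lesssim\delta^2$. At each step we condition on the groups used in earlier steps.

*Step 1.* Lemma 2 gives $\hat M=M+\mathrm O(\delta)$. The matrix $M$ has rank $B$, so $\|(I-QQ^\top)M\|\le2\|\hat M-M\|$. Since $V=MV(V^\top V)^{-1}R^{-1}$, the matrix $Y=Q^\top V$ satisfies
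$$V=QY+\mathrm O(\delta),\qquad\|Y\|,\ \|Y^{-1}\|\lesssim1.$$
Also $H^{-1}=YRY^\top+\mathrm O(\delta)$. Therefore
$$Y^\top HY=R^{-1}+\mathrm O(\delta).\tag{6}$$
Raw copies are noisy copies of $[\![YR,Y,Y]\!]$.

*Step 2.* By Lemma 4 and (6),
$$\Sigma=Y\big[(RY^\top HYR)\circ(Y^\top HY)\big]Y^\top+\mathrm O(\delta)=YY^\top+\mathrm O(\delta).$$
The unknown signed residuals cancel because $R\circ R^{-1}=I$.

Put $A=\Sigma^{-1/2}Y$ and $A'=\Sigma^{1/2}HYR$. Then $AA^\top=I+\mathrm O(\delta)$, and $A^\top A'=I+\mathrm O(\delta)$ by (6). Hence $A$ and $A'$ are both within $\mathrm O(\delta)$ of one orthogonal matrix, whose columns we call $o_b$. White copies are noisy copies of $[\![A',A,A]\!]$.

*Step 3.* Let $\Pi(G)=\sum_b(o_b^\top Go_b)\,o_bo_b^\top$. This map is self-adjoint and is a contraction in both norms. By Lemma 4 and (K3), there is $\delta_1\lesssim\delta$ such that, for any $G$ independent of $\mathcal D_k$,
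$$\|\mathcal D_k(G)-\Pi(G)\|_\bullet\le\delta_1\|G\|_\bullet\tag{7}$$
with the stated failure probability. The same holds for the adjoint $\mathcal D_k^*$, which exchanges the second and third modes. We may assume $\delta_1\le1/(200\ell)$.

Let $\Phi_k=\mathcal D_k\cdots\mathcal D_1$, with $\Phi_0$ the identity. The maps $\mathcal D_k$ are independent, so we can iterate (7) in either order. For all $b$ and $k\le\ell$,
$$\|\Phi_\ell(o_bo_b^\top)-o_bo_b^\top\|\le(1+\delta_1)^\ell-1\le0.01,\qquad\|\Phi_k^*(o_bo_b^\top)\|_F\le2.\tag{8}$$
Let $G$ be an independent standard Gaussian matrix. By (7),
$$\|\Phi_kG\|\le\max_b|o_b^\top(\Phi_{k-1}G)o_b|+\delta_1\|\Phi_{k-1}G\|\qquad(1\le k\le\ell).\tag{9}$$
By Fubini's theorem and Markov's inequality, with probability $0.99$ the maps satisfy (8) and are such that (9) holds with probability $0.9$ over $G$. Fix such maps.

By (8), each $o_b^\top(\Phi_kG)o_b$ is a centered Gaussian of variance at most $4$. With probability $0.9$ all of them have modulus at most $C\sqrt\ell$, and $\|G\|\le C\sqrt B$. Iterating (9) and using $\delta_1^\ell\sqrt B\le1$, we find that
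$$\mathcal G=\{G:\|\Phi_\ell G\|\le t_0\},\qquad t_0=C\sqrt\ell,$$
has Gaussian measure at least $1/2$. The constant in $t_0$ is absolute.

Put $t=100t_0$. The Gaussian change-of-measure formula and the Cauchy–Schwarz inequality give
$$\Pr\big(G\in\mathcal G+t\,o_bo_b^\top\big)\ge\Pr(G\in\mathcal G)^2e^{-t^2}\ge e^{-C\ell}.$$
On this event, (8) gives $\|\Phi_\ell(G)/t-o_bo_b^\top\|\le0.02$. A top left singular vector $w$ then has $|\langle w,o_b\rangle|\ge0.99$. With a large enough constant in the number of trials, with probability $0.99$ every $b$ has a recorded vector with $\langle w,o_b\rangle\ge0.99$. The number of trials is polynomial in $p$.

*Step 4.* By Lemma 2 and (K3), and taking $\delta_1\lesssim\delta$ large enough, the last copy satisfies $\|\mathcal S-\sum_bo_b^{\otimes3}\|_{\rm inj}\le\delta_1$. This bound is uniform over test vectors.

A vector with $\langle w,o_b\rangle\ge0.99$ passes the test. Conversely, a vector that passes has $\max_b\langle w,o_b\rangle\ge\sum_b\langle w,o_b\rangle^3\ge0.89$. Let $\theta$ be its angle to the maximizing $o_b$, so that $\tan\theta\le0.52$. One iteration gives
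$$\tan\theta_{\rm new}\le\frac{\sin^2\theta+\delta_1}{\cos^2\theta-\delta_1}\le\tan^2\theta+2\delta_1 .$$
Every retained vector therefore ends within $\mathrm O(\delta)$ of some $o_b$, and exactly one is kept for each $b$. Its output is
$$Q\Sigma^{1/2}w=QYe_b+\mathrm O(\delta)=v_b+\mathrm O(\delta).$$
For a large enough exponent in $\Delta$, the error is at most $\varepsilon$. Bound (4) follows from Lemma 1. ∎

### C. Details and Proofs for the Lower Bound

**Proof of Lemma 3.** We work in $\mathcal V=\mathbf 1^\perp\subset\mathbb R^n$, on which $O$ is a Haar orthogonal map. We have
$$\sum_bz_b=0,\qquad\sum_bz_bz_b^\top=I_{\mathcal V},\qquad\langle z_b,z_{b'}\rangle=\mathbb 1_{b=b'}-1/n.\tag{10}$$

*Case $E>8q$.* Expand the cumulant as a sum over partitions $\pi$ of $\{1,\dots,q\}$ of tensor products of moments. The coefficients have total modulus at most $q^{2q}$. The squared norm of one product equals
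$$\mathbb E\prod_i\langle\mathcal T_{l_i}(O_{\pi(i)}),\mathcal T_{l_i}(I)\rangle,$$
with an independent Haar matrix for each block of $\pi$. This is at most $n^{2q}(1-1/n)^E\,\mathbb E\chi^{8q}$, where $\chi\le1$ is the largest absolute cosine between any $O_{\pi(i)}z_b$ and any $z_{b'}$. Each of these cosines is distributed as a coordinate of a uniform unit vector in $\mathcal V$. So $\mathbb E\chi^{8q}\le qn^2(8q/(n-1))^{4q}$. The squared norm is thus at most $(Cq)^{Cq}(1-1/n)^En^{2-2q}$, which suffices.

*Case $E\le8q$.* Now $n\ge24E$ and $(1-1/n)^{E/2}\ge1/2$.

*Diagrams.* Call the modes of a tensor *legs*. For a partition $P$ of at most $E$ legs, the *diagram* $t_P$ is the tensor product of $\sum_bz_b^{\otimes|J|}$ over the blocks $J\in P$. By (10), a block of size one gives zero and a block of size two is rotation invariant. Legs in larger blocks are *active*. A nonzero diagram without active legs is a *pairing*. Put $\omega=n/(8E)$, and define the *cost* of an expansion $\sum_Pc_Pt_P$ to be $\sum_P|c_P|\,\omega^{|P|}$.

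Let $f_i$ be an orthonormal basis of $\mathcal V$. The generators $\mathsf J=f_if_j^\top-f_jf_i^\top$, $i<j$, act on tensors as derivations. They satisfy
$$\sum_{\mathsf J}\mathsf J^2=-(n-2)I_{\mathcal V},\qquad\sum_{\mathsf J}\mathsf J\otimes\mathsf J=\mathsf K-\mathsf S,\tag{11}$$
where $\mathsf S(y\otimes y')=y'\otimes y$ and $\mathsf K(y\otimes y')=\langle y,y'\rangle I_{\mathcal V}$. On two active legs of a diagram these operators act as follows, by (10).

- $\mathsf S$ gives a diagram with the same number of blocks, so it preserves the cost.
- On legs in one block, $\mathsf K$ splits off a pair, with coefficient $1-1/n$. It multiplies the cost by at most $\omega$.
- On legs in different blocks, $\mathsf K$ gives two terms. The first merges the two blocks and creates a pair. The second has coefficient $-1/n$, keeps the blocks separate, and creates a pair. The cost is multiplied by at most $1+\omega/n\le2$.

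*A Poisson equation.* Let $\mathcal C=-\sum_{\mathsf J}\mathsf J^2$, acting on tensors. The generators annihilate pairs. So if $t_P$ has $e\ge3$ active legs, (11) gives
$$\mathcal Ct_P=(n-2)e\,t_P+\sum_{a\ne a'\ \text{active}}(\mathsf S_{aa'}-\mathsf K_{aa'})t_P .$$
The sum has cost at most $eE(3+\omega)\omega^{|P|}\le\frac12(n-2)e\,\omega^{|P|}$. Thus $t_P$ equals $\mathcal Ct_P/((n-2)e)$ plus a remainder of at most half its cost. Iterate on the remainder, setting pairings aside. Any $t$ with an expansion of cost $\mu$ can then be written as
$$t=\mathcal Ct'+t'',\tag{12}$$
where $t'$ has cost at most $2\mu/(3(n-2))\le\mu/n$, and $t''$ is a combination of pairings of cost at most $2\mu$.

*A recursion for cumulants.* Write $Ot$ for the action of $O$ on all legs of $t$. Let $t_i$ be the one-block diagram on $l_i$ legs, so that $\mathcal T_{l_i}=Ot_i$. Fix a nonempty index set $\mathcal I$, and put $\varphi=\sum_{i\in\mathcal I}\langle\theta_i,Ot_i\rangle$. Integration by parts along the flows $O\mapsto Oe^{a\mathsf J}$ gives
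$$\mathbb E\big[(O\mathcal Ct')\,e^{\varphi}\big]=\sum_{i\in\mathcal I}\sum_{\mathsf J}\mathbb E\big[(O\mathsf Jt')\,\langle\theta_i,O\mathsf Jt_i\rangle\,e^{\varphi}\big].$$
Divide by $\mathbb Ee^\varphi$ and differentiate once in each $\theta_i$ at zero. Since $Ot''$ is constant, we obtain, up to the order of the legs,
$$\operatorname{cum}\big(Ot,(Ot_i)_{i\in\mathcal I}\big)=\sum_{i\in\mathcal I}\operatorname{cum}\Big(O\sum_{\mathsf J}\mathsf Jt'\otimes\mathsf Jt_i,\ (Ot_j)_{j\in\mathcal I\setminus\{i\}}\Big).\tag{13}$$
By (11), $\sum_{\mathsf J}\mathsf Jt'\otimes\mathsf Jt_i$ applies $\mathsf K-\mathsf S$ only to active legs in different blocks. Its cost is therefore at most $3E^2\omega\mu/n\le E\mu$.

Start from $t=t_1$, of cost $\omega$, and apply (13) $q-1$ times. The cumulant becomes a sum of $(q-1)!$ expectations $\mathbb E[Ot]$, where each $t$ has $E$ legs and cost at most $E^{q-1}\omega$. By (12), $\mathbb E[Ot]=t''$. A pairing of $E$ legs has cost $\omega^{E/2}$ and Frobenius norm $(n-1)^{E/4}$. Hence the cumulant has norm at most
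$$2(q-1)!\,E^{q-1}\omega^{1-E/2}n^{E/4}\le(Cq)^{Cq}n^{1-E/4}.$$
Since $E\ge3q$, the lemma follows. ∎

**Proof of Theorem 3.** For large $C$, the hypothesis implies $n\ge192(D+1)$ and $m\le n^{5/2}$. Let $\gamma=g/\|g\|$, chosen as any unit vector if $g=0$. Cumulants below are taken with the weights fixed.

*Step 1: Cumulants of the gradient.* By (K1), $\|g\|^2\to B(K(1)-K(0))\ge cn$ in probability. Expand $K(t+1/n)=\sum_l\tilde\alpha_lt^l$. Then $\tilde\alpha_l\ge0$ and $\sum_l\tilde\alpha_l(1-1/n)^l=K(1)$. By (10), $\mathcal T_0$, $\mathcal T_1$ and $\mathcal T_2$ do not depend on $O$. Hence, for fixed $O,O'$,
$$\langle g(O),g(O')\rangle\ \to\ \text{const}+\sum_{l\ge3}\tilde\alpha_l\langle\mathcal T_l(O),\mathcal T_l(O')\rangle\quad\text{in probability.}$$

By the moment expansion, $\|\operatorname{cum}(\gamma^{[q]})\|_F^2$ is a fixed linear combination of expectations of products of $q$ Gram factors $\langle\gamma(O),\gamma(O')\rangle$. It is multilinear in these $q$ kernels, and for $q\ge2$ it vanishes when one of them is constant. The factors are bounded by one. By bounded convergence, for $q\ge2$ it tends in probability to
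$$\big(B(K(1)-K(0))\big)^{-q}\sum_{l_1,\dots,l_q\ge3}\ \prod_i\tilde\alpha_{l_i}\ \|\operatorname{cum}(\mathcal T_{l_1},\dots,\mathcal T_{l_q})\|_F^2 .$$
The same argument applies with $\mathcal T_3$ as an extra entry. For $q\le D$, Lemma 3 therefore bounds the limits by
$$\begin{aligned}\lim\|\operatorname{cum}(\gamma^{[q]})\|_F&\le(Cq)^{Cq}\,n^{1-5q/4}&&(q\ge2),\\ \lim\|\operatorname{cum}(\mathcal T_3,\gamma^{[q]})\|_F&\le(Cq)^{Cq}\,n^{1/4-5q/4}&&(q\ge1).\end{aligned}\tag{14}$$
Also $\|\mathbb E\gamma\|\le1$. All these norms are bounded uniformly in $h$ and in the weights.

*Step 2: Conditioning on the scalars.* Let $\beta=1/(1+\tau^2)$. The vector $s$ is $\mathcal N(0,I_m/\beta)$, independent of $O$ and of the weights. Given all three, the $u_j$ are independent with law $\mathcal N(\beta s_j\gamma,\ I-\beta\gamma\gamma^\top)$. We may thus write
$$u_j=X_j+\sqrt{1-\beta}\,\Xi_j,\qquad X_j=\beta s_j\gamma+\sqrt\beta\,(I-\gamma\gamma^\top)\xi_j,$$
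with independent standard Gaussians $\xi_j,\Xi_j$. Apply (K2) conditionally on $s$ and the weights. Since $1-\beta\ge\tau^2/2$ and $\mathbb E\mathcal T_3=0$, every degree-$D$ attack has error at least
$$\|\mathcal T_3\|_F^2-\sum_{k=1}^D(2/\tau^2)^k\,\mathbb E\|\operatorname{cum}(\mathcal T_3,X^{[k]})\|_F^2.\tag{15}$$

Define the complex vector $a=\beta s+\mathrm i\sqrt\beta\,\zeta'$, where $\zeta'\sim\mathcal N(0,I_m)$ is independent of everything else. Direct computation gives
$$\mathbb E[e^{\langle\theta,X\rangle}\mid O]=e^{\beta\|\theta\|_F^2/2}\;\mathbb E[e^{\langle\theta,a\otimes\gamma\rangle}\mid O],$$
where the pairing is bilinear. The first factor does not affect cumulants that contain $\mathcal T_3$. So we may replace $X$ by $a\otimes\gamma$ in (15).

*Step 3: Counting connected terms.* Apply the law of total cumulance, conditioning on $a$. It expresses $\operatorname{cum}(\mathcal T_3,(a\otimes\gamma)^{[k]})$ as a sum over partitions $\pi$ of $\{0,1,\dots,k\}$, where index $0$ stands for $\mathcal T_3$. Each term is the tensor product of
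$$\operatorname{cum}\big(a^{\otimes|J\setminus\{0\}|}:J\in\pi\big)\tag{16}$$
with one cumulant from Step 1 for each block. Terms in which $\{0\}$ is a block vanish.

By Wick's formula for cumulants, (16) is a sum over the partial matchings of $\{1,\dots,k\}$ that connect all blocks of $\pi$. A matched pair contributes $-\beta I_m$, and an unmatched index contributes $\beta s$. Put $\bar m=\max(m,\|s\|^2)$. A matching with $e$ pairs then contributes a tensor of norm at most $\bar m^{(k-e)/2}$.

Suppose $\pi$ has $k-k'$ singleton blocks and $r$ other blocks, including the block of $0$. We use three facts.

- Connectedness gives $e\ge(k-k')+r-1$. So $k-e\le j$, where $j:=k'-r+1$.
- Each singleton must be matched to an index in a larger block. So $k'\ge k/2$.
- The larger blocks contain at least $2r-1$ nonzero indices. So $j\ge k'/2\ge k/4$.

By (14), the limiting norm of the term belonging to $\pi$ and one matching is at most
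$$(Ck)^{Ck}\,\bar m^{\,j/2}\,n^{1/4+(r-1)-5k'/4}\ \le\ (Ck)^{Ck}\,n^{1/4}\big(\bar m/n^{5/2}\big)^{j/2}.$$
There are at most $(Ck)^{Ck}$ terms, and $\mathbb E\,\bar m^{\,j}\le(Ckm)^j$ for $j\le k$. The vector $s$ is independent of the weights, and the norms in Step 1 are bounded. We may therefore pass to the limit in expectation:
$$\limsup_{h\to\infty}\mathbb E\|\operatorname{cum}(\mathcal T_3,X^{[k]})\|_F^2\le(Ck)^{Ck}\sqrt n\,\big(m/n^{5/2}\big)^{k/4}.$$
Under the hypothesis on $m$, the sum in (15) has upper limit at most $\sqrt n\sum_{k\ge1}2^{-k}=\sqrt n$. Since $\|\mathcal T_3\|_F^2\ge n-3$, the theorem follows. ∎
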